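# The Homotopical Expressiveness of Topological Neural Networks: A Dichotomy for Solvable Fundamental Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological neural networks (TNNs) are designed to perceive the shape of a complex, and the $k$-CCWL hierarchy measures their power. A shape, however, has infinitely many triangulations. This raises a basic question: *when does one finite order $k$, independent of the size of the triangulation, determine the homotopy type?* We show that the answer depends on the fundamental group. If this group is polycyclic or free, every finite complex is separated at a finite order from all other homotopy types with that group. In contrast, there are two finite complexes with fundamental group $BS(1,2)$ that are not homotopy equivalent, yet have indistinguishable models of bounded dimension at every order. For solvable groups $G$ of type $FP_\infty$ we obtain the exact boundary:
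$$\text{the hierarchy is complete for homotopy types with fundamental group }G\iff G\text{ is polycyclic}.$$
The main tool is a version of Smith theory for Weisfeiler–Leman colorings, with coefficients in an arbitrary group ring.

## 1 Introduction

TNNs extend message passing from graphs to simplicial, cell and combinatorial complexes (Bodnar et al., 2021; Hajij et al., 2022). Ordinary message passing is blind to much of their topology. It confuses complexes of equal size that have a common cover, and so misses homology and orientability (Bamberger, 2022; Eitan et al., 2025).

Higher-order networks, which operate on tuples of cells, are the natural remedy. Akbari, Souza and Garg (2026) organize them into the $k$-CCWL hierarchy and introduce a counting logic $\mathsf{TC}_{k+2}$. They list invariants that depend on the global pattern of holes among the limitations of every fixed $k$. Positive results are known when the order may depend on the two inputs (Eitan et al., 2025), and for rigid inputs such as graphs embedded in surfaces (De Santis et al., 2026). Neither says whether a fixed network can recognize a shape in all its presentations. Even a contractible complex can contain the hard instances of Cai, Fürer and Immerman (1992), so the network cannot do this by identifying its input up to isomorphism.

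We approach the question by *pooling*. We mark a few simplices and merge those that then receive the same color. Indistinguishable complexes have the same pooled complex, so the task is to show that pooling loses no topology. If the colors were orbits of a group, this would be a problem in Smith theory (Bredon, 1972) and in the modular theory of permutation modules (Scott, 1973; Broué, 1985; Webb, 1991). Those theories are the model for our argument, but colors need not come from any symmetry. Moreover, when the fundamental group is infinite, the universal cover can have infinitely many holes, and all must be controlled by boundedly many marks.

We bound the number of marks by an invariant of modules over the group ring. It is finite for polycyclic and free groups. For some other groups, a finitely generated module can absorb arbitrarily many copies of another module. We use this to hide arbitrarily large Cai–Fürer–Immerman gadgets inside one fixed homotopy type.

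### 1.1 Contributions

- **Section 3.** *Pooling.* For a regular cover with any deck group, we bound the number of marks after which pooling preserves its homology (Theorem 3.2).
- **Section 4.** *Completeness.* A finite order determines the integral homology of any given polycyclic cover (Theorem 4.2). It determines the whole homotopy type over polycyclic and free groups, and for a large class of aspherical complexes (Theorem 4.3).
- **Section 5.** *Incompleteness.* We construct a fixed pair of homotopy types that no order separates (Theorem 5.1). Together, these results give the dichotomy (Corollary 5.3).

## 2 Background

**Combinatorial complexes.** An attributed combinatorial complex (ACC) is a finite family of vertex sets, called cells, with ranks and attributes. The boundary of a cell consists of its subcells of rank one less. We call the largest rank the *dimension*.

A *flag* is a chain in the transitive closure of the boundary relation. The flags of an ACC $A$ form an ordered simplicial complex, with realization $|A|$. If $A$ is a simplicial complex, this is its barycentric subdivision.

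**The $k$-CCWL test.** For $k\ge2$, the test first colors each $k$-tuple $\mathbf x$ of cells by its atomic type. This records equalities, ranks, attributes, and the boundary, coboundary, lower and upper adjacencies. Each round refines the color $\chi(\mathbf x)$ by the multiset
$$\Big\{\!\!\Big\{\Big(\operatorname{atp}(\mathbf x\alpha\beta),\ \big(\chi(\mathbf x[\alpha/i]),\chi(\mathbf x[\beta/i])\big)_{i=1}^k\Big):\alpha,\beta\text{ cells}\Big\}\!\!\Big\}.$$
We write $A\equiv_kB$ if the color multisets agree in every round.

**Counting logic.** Let $\mathsf C_m$ be first-order logic with counting and $m$ variables, over ranks, attributes and the boundary relation. The logic $\mathsf{TC}_m$ instead counts pairs of cells and has all four adjacencies. We need only the following comparison, proved in Appendix A.

**Lemma 2.1.** *Equivalence in $\mathsf C_{k+2}$ implies both $\equiv_k$ and equivalence in $\mathsf{TC}_{k+2}$. Each of these implies equivalence in $\mathsf C_k$.*

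All our results therefore hold for $\mathsf{TC}_{k+2}$ as well.

**Groups.** A group is *polycyclic* if it has a finite subnormal series with cyclic factors. It has *type $FP_\infty$* if the trivial module $\mathbb Z$ has a resolution by finitely generated projective modules. This holds for the fundamental group of every finite aspherical complex. The group $BS(1,2)=\langle a,g\mid gag^{-1}=a^2\rangle$ is solvable and of type $FP_\infty$, but not polycyclic.

**Definition 2.2.** Finite complexes $X,X'$ are *inseparable* if there is $d$ such that, for every $k$, some ACCs $A\equiv_kB$ of dimension at most $d$ satisfy $|A|\simeq X$ and $|B|\simeq X'$. The hierarchy is *complete over* a finitely presented group $G$ if inseparable connected finite complexes with fundamental group $G$ are always homotopy equivalent.

## 3 Marked pooling

Let $A\equiv_kB$ have dimension at most $d$, with $k\ge r(d+1)$ and $r\ge5$. Let $K,L$ be their complexes of flags, and assume $K$ is connected. Encode a flag by $d+1$ cells, repeating its last cell. The *color* of a tuple of at most $r$ flags is the $\mathsf C_k$-type of its code.

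> **Box 1: Marked pooling**
>
> 1. **Mark.** Choose a tuple $t$ of at most $r-4$ simplices of $K$, starting with a vertex $v$. Choose a tuple $t'$ of the same color in $L$.
> 2. **Pool.** Identify simplices $\sigma,\tau$ of $K$ when $(t,\sigma)$ and $(t,\tau)$ have the same color. Do the same in $L$ with $t'$.
> 3. **Output.** The two quotients are the same $\Delta$-complex $Q_t$. This gives maps $K\to Q_t\leftarrow L$.

The marks are a device of the proof and are not given to the network. Appendix A shows that $L$ is connected and that both maps are surjective on fundamental groups.

We say that $t$ *resolves* a surjection $\varphi:\pi_1K\to\Gamma$ if $\varphi$ factors through $\pi_1Q_t$. We then obtain equivariant maps of connected $\Gamma$-covers $\widetilde K\to\widetilde Q_t\leftarrow\widetilde L$.

**Definition 3.1.** The *marking number* $\mu(N)$ of a module $N$ is the least sum $\ell_1+\dots+\ell_m$ for which there is a chain $0=N^0\subseteq\dots\subseteq N^m=N$ with the following property. Whenever a quotient of $N^j$ is the sum of a family of submodules, one can factor out at most $\ell_j$ of them so that the result has no nonzero homomorphism to $N/N^{j-1}$. If there is no such chain, $\mu(N)=\infty$.

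Over a field, $\mu$ is the dimension.

**Theorem 3.2 (Pooling).** *Let $X\simeq K$ be a finite CW complex. Let $t$ resolve a surjection $\varphi$ onto an arbitrary group $\Gamma$, and let $F$ be a prime field. Let $D$ be the cellular chain complex over $F$ of the $\Gamma$-cover of $X$. Put*
$$N_i=\operatorname{coker}(D_{i-1}^*\to D_i^*),\qquad D_i^*=\operatorname{Hom}_{F\Gamma}(D_i,F\Gamma).$$
*If $|t|+\sum_i\mu(N_i)\le r-4$, then $t$ can be extended by at most $\sum_i\mu(N_i)$ marks so that*
$$\widetilde K\longrightarrow\widetilde Q_t\longleftarrow\widetilde L$$
*are isomorphisms on $F$-homology. They remain so under every further extension of length at most $r-4$.*

The modules $N_i$ depend on $X$ and not on $K$.

**Proof sketch.** We deform a chain equivalence $C_*(\widetilde K;F)\to D$, from the top degree downward, until it is constant on colors. In degree $i$ the obstruction lies in $N_i$ modulo the classes of cocycles that are constant on colors. Our Smith theory shows that this quotient vanishes as soon as it has no nonzero map back to $N_i$. Each mark removes some of these maps. The full proof is in Appendix B.

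## 4 Completeness over polycyclic and free groups

The primes at which pooling loses information depend on the triangulation. An integral result therefore needs a bound that is uniform over all primes.

**Proposition 4.1.** *Let $\Gamma$ be polycyclic or finitely generated free, and let $N$ be a finitely presented $\mathbb Z\Gamma$-module. Then $\mu(F\otimes N)$ is bounded as $F$ ranges over the prime fields.*

The proof is in Appendix C. The first consequence needs no assumption on the fundamental group.

**Theorem 4.2.** *Let $\widetilde X\to X$ be a connected regular cover of a finite complex, with polycyclic deck group $\Gamma$. There is $r$ with the following property. If $A\equiv_kB$ have dimension at most $d$, $k\ge r(d+1)$ and $|A|\simeq X$, then $|B|$ has a connected $\Gamma$-cover whose integral homology is isomorphic to $H_*(\widetilde X;\mathbb Z)$ as a graded $\mathbb Z\Gamma$-module.*

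For instance, a finite order determines the integral Alexander module of a given knot from any model of its complement of bounded dimension.

**Theorem 4.3 (Completeness).** *Let $X$ be a connected finite complex satisfying one of the following:*

- *(a) $\pi_1X$ is polycyclic;*
- *(b) $\pi_1X$ is free;*
- *(c) $X$ is aspherical, and $\pi_1X$ has a normal subgroup with polycyclic quotient that is residually a finite $p$-group, for some prime $p$.*

*There is $r=r(X)$ with the following property. Let $A\equiv_kB$ have dimension at most $d$, with $k\ge r(d+1)$ and $|A|\simeq X$. If $\pi_1|B|$ has no nontrivial perfect subgroup, then $|B|\simeq X$.*

*In particular, the hierarchy is complete over all polycyclic groups and all finitely generated free groups.*

Cases (a) and (b) assume nothing about the higher homotopy groups, or about the action of $\pi_1X$ on them. Case (c) includes aspherical surfaces, Salvetti complexes of right-angled Artin groups, and complements of fibered knots.

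**Proof sketch.** We resolve the fundamental group one abelian or residually $p$ layer at a time. One marking then makes the pooling maps of the covers homology equivalences away from finitely many primes. We extend it separately for each remaining prime, reusing the same variables, and glue the resulting local equivalences. Full proofs of both theorems are in Appendix D.

**Limitations.** These results concern stable colors, so the depth of the network may grow with the input. We do not optimize $r(X)$.

## 5 A blind spot at every order

Standard lower bounds use gadgets whose topology grows with $k$. Definition 2.2 asks for more, because the two homotopy types must stay fixed.

**Theorem 5.1 (Incompleteness).** *Let $G$ be finitely presented. Suppose that a subgroup $H\le G$ has a finite classifying complex and is conjugate to a proper finite-index subgroup of itself. Then there are inseparable finite complexes $X\not\simeq X'$ with fundamental group $G$. The indistinguishable models can be chosen to be simplicial complexes with constant attributes.*

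**Example 5.2.** Take $G=BS(1,2)$, $H=\langle a\rangle$ and $R=\mathbb F_3G$. Since $a$ is conjugate to $a^2$,
$$R/R(a-1)\ \cong\ R/R(a^2-1)\ \cong\ R/R(a-1)\oplus R/R(a+1).$$
So the cyclic module $R/R(a-1)$ absorbs any finite number of copies of $N=R/R(a+1)$.

**Proof sketch.** For each $k$ we build indistinguishable 2-complexes whose first mod $p$ Betti numbers are $1$ and $0$. Their second Betti numbers are uncontrolled. We replace each of their homology classes by a copy of $N$, and attach a fixed complex that absorbs the copies coming from degree two. The copy coming from degree one survives. The full proof is in Appendix E.

Combining Theorems 4.3 and 5.1 gives our main result.

**Corollary 5.3 (Dichotomy).** *For a solvable group $G$ of type $FP_\infty$, the following are equivalent:*

1. *The $k$-CCWL hierarchy is complete over $G$.*
2. *The $\mathsf{TC}_k$ hierarchy is complete over $G$.*
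3. *$G$ is polycyclic.*

**Proof.** Theorem 4.3 shows that 3 implies 1 and 2.

By Kropholler's theorem, a solvable group of type $FP_\infty$ is built from the trivial group by finitely many finite extensions and ascending HNN extensions (Baumslag and Bieri, 1976; Kropholler, 1993; Kropholler et al., 2009). In particular, it is finitely presented.

Suppose $G$ is not polycyclic. The first non-polycyclic stage is then an ascending HNN extension of a polycyclic group $P$ along an injective, non-surjective endomorphism $\theta$. The index $[P:\theta P]$ is finite because the Hirsch lengths agree.

Let $e$ be the index of a normal poly-$\mathbb Z$ subgroup of finite index in $P$, and let $H$ be generated by the $e$-th powers in $P$. Then $H$ is poly-$\mathbb Z$, so it has a finite classifying complex. It has finite index in $P$ and satisfies $\theta H\le H$. Hence $[H:\theta H]=[P:\theta P]>1$, and Theorem 5.1 applies. ∎

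## 6 Conclusion

Over polycyclic and free fundamental groups, higher-order TNNs determine the full homotopy type at an order independent of the size of the input. Over every other solvable group of type $FP_\infty$, some fixed difference of shape is invisible at all orders. We leave open whether the dichotomy extends to all finitely presented solvable groups, and whether the hierarchy is complete over hyperbolic surface groups.

## Appendix Overview

Appendix A collects the properties of colors. Appendix B proves the pooling theorem, and Appendix C bounds marking numbers. Appendices D and E prove completeness and incompleteness.

## A General notation and colors

We use the bijective game of Hella (1996). In each round, Spoiler lifts one of $m$ pebble pairs and Duplicator names a bijection between the structures. Spoiler then places the pair on an element and its image. Two tuples have the same $\mathsf C_m$-type exactly when Duplicator can maintain a partial isomorphism forever from that position.

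It follows that equality of types survives deleting, permuting and repeating entries. It also follows that tuples of equal type and length less than $m$ have equally many one-element extensions of each type.

**Proof of Lemma 2.1.** All four adjacencies are definable from the boundary relation with three variables. The $\mathsf C_{k+2}$-type of a tuple of length at most $k$ determines the multiset of types of its two-element extensions. Induction on rounds, or on formulas, gives the first assertion.

The contexts with $\alpha=\beta$ reveal the multiset of colors $\chi(\mathbf x[\alpha/i])$ for each $i$. By induction, the color after $j$ rounds determines all $\mathsf C_k$-formulas of quantifier depth $j$. Finally, $\exists^{N}x_i\,\psi$ is equivalent to $\exists^N(x_i,x_{k+1})(x_i=x_{k+1}\wedge\psi)$. ∎

Being the code of a flag is definable with three variables, and taking a face rearranges a code. So colors of tuples of at most $r$ simplices, in $K$ or $L$, have two properties.

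- **(C1)** A color determines equalities and dimensions. It also determines the colors obtained by deleting, permuting or repeating entries, or by replacing an entry with its $j$-th face.
- **(C2)** Tuples of equal color and length less than $r$ have equally many one-simplex extensions of each color. The two empty tuples have equal color.

Thus $t'$ exists, and every extension of $t$ can be matched by an extension of $t'$. The quotient $Q_t$ is well defined and is the same for $K$ and $L$. Each face map sends a color class onto a color class, with fibers of equal size.

Edge paths in $Q_t$ therefore lift to $K$ and $L$ from any starting vertex over their initial point. The class of $v$ has a single preimage in each complex. Hence $L$ is connected, and both pooling maps are surjective on $\pi_1$.

Akbari et al. also add freshly colored "broadcast anchor" cells before running the test. Our positive results are unaffected, because $\mathsf C_k$-equivalence passes to the definable set of original cells. Appendix E treats the negative result.

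## B Smith theory for colorings

Fix a prime field $F$ and a marking $t$ with $|t|\le r-4$. In this appendix, the color of a tuple $s$ means the color of $(t,s)$.

### B.1 Simple modules

Let $V$ be the $F$-vector space with basis the simplices of $K$, with the standard bilinear form. Let $\mathcal A\subseteq\operatorname{End}V$ consist of the matrices that are constant on color classes of pairs. By (C1) and (C2), it is an algebra closed under transposition, and its structure constants depend only on colors. So it also acts on the corresponding space $V_L$ for $L$. All $\mathcal A$-modules below are finite-dimensional left modules.

For a tuple $s$ of at most two simplices, the *$s$-classes* partition the simplices $z$ by the color of $(s,z)$. Their indicator vectors span a subspace $V_s$. It is a submodule, by (C2) applied to quadruples. Write
$$V_s=V_s'\oplus V_s'',$$
where $V_s'$ is spanned by the classes whose size is nonzero in $F$, and $V_s''$ by the others. Then $V_s''=V_s\cap V_s^\perp$ is a submodule. Put
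$$W_s=V_s/V_s'',\qquad \bar V_s=V/V_s^\perp,\qquad \bar V=\bar V_\emptyset .$$
The map $V\to\bar V_s$ records sums over $s$-classes. So $\bar V$ has the simplices of $Q_t$ as a basis, and it is a quotient module of $V_L$ in the same way.

**Lemma B.1.** *Every simple $\mathcal A$-module embeds in $W_s$ for some pair $s$.*

**Proof.** Suppose first that $F=\mathbb F_p$. Identify each class of pairs with its 0–1 matrix. Let $J_e$ be the span of the classes whose size is divisible by $p^e$. For classes $a,b,c$, let $n_{ab}^c$ be the integer coefficient of $c$ in $ab$. Counting triangles in two ways gives
$$|c|\,n_{ab}^c=|b|\,n_{a^{\top}c}^{b}.$$
This shows that $J_e$ is a left ideal. Give $J_e/J_{e+1}$ the nondegenerate diagonal form $\langle b,b\rangle=|b|/p^e$. The same identity shows that $\langle ax,y\rangle=\langle x,a^\top y\rangle$. Thus $J_e/J_{e+1}$ is self-dual, where duals are made left modules by transposition.

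Let $S$ be simple. Its dual is a quotient of $\mathcal A$. Taking the largest $e$ for which $J_e$ has nonzero image, we see that the dual is a quotient of $J_e/J_{e+1}$. Hence $S$ embeds in $J_e/J_{e+1}$.

Let $s=(w,u)$ lie in a class $b$ whose size has $p$-adic valuation exactly $e$. Taking column $u$ is a module map $\mathcal A\to V_s$. Suppose $(z,u)$ lies in a class $c$ with $p^{e+1}\mid|c|$. The number of triples colored like $(w,u,z)$ is a multiple of $|c|$. It also equals $|b|$ times the size of the $s$-class of $z$. That size is therefore divisible by $p$.

We thus obtain a map $J_e/J_{e+1}\to W_s$. It does not kill any element with nonzero coefficient on $b$, because $\{w\}$ is an $s$-class. So $J_e/J_{e+1}$ embeds in $\bigoplus_sW_s$, and $S$ embeds in one summand.

For $F=\mathbb Q$, the same argument applies with $\mathcal A$ in place of $J_e/J_{e+1}$, the form $\langle b,b\rangle=|b|$, and $V_s''=0$. ∎

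### B.2 Complexes attached to modules

Assume $t$ resolves $\varphi$, and put $R=F\Gamma$. Choose a lift to $\widetilde Q_t$ of each simplex of $Q_t$. This determines lifts for $K$, for $L$ and for all finer poolings, and we keep these lifts when $t$ is extended. As a complex of right $R$-modules,
$$C_*(\widetilde K;F)=V\otimes R,\qquad \partial=\sum_{q,j}(-1)^j d_{q,j}\otimes\gamma_{q,j}.$$
Here $q$ ranges over color classes of simplices, $d_{q,j}\in\mathcal A$ is the $j$-th face map on $q$, and $\gamma_{q,j}\in\Gamma$. The same formula defines a complex $S\otimes R$ for every $\mathcal A$-module $S$. It is graded by the idempotents of $\mathcal A$ that select a dimension.

Let $f:V\otimes R\to D'$ be a chain map to a bounded complex of finitely generated free modules. Call it *pooled* if $f(\sigma\otimes1)=f_q$ depends only on the class $q$ of $\sigma$. Let $b_q\in\mathcal A$ send each simplex in $q$ to $v$ and all others to zero, and put $\varepsilon=b_{\{v\}}$. A pooled map gives maps
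$$f_S:S\otimes R\to\varepsilon S\otimes D',\qquad x\otimes1\mapsto\sum_q b_qx\otimes f_q .$$
The identities $\partial^2=0$ and $\partial f_S=f_S\partial$ hold because they hold on the faithful module $V$.

Let $E(S)$ be the mapping fiber of $f_S$:
$$E_j(S)=(S\otimes R)_j\oplus(\varepsilon S\otimes D'_{j+1}),\qquad (x,y)\mapsto(\partial x,\ f_Sx-\partial y).$$
For every left $R$-module $M$, the functor $S\mapsto E(S)\otimes_RM$ is exact.

Each of $d_{q,j}$ and $b_q$ maps an $s$-class contained in $q$ onto an $s$-class, with equal fibers. The size of the image divides the size of the source, so these matrices preserve $V_s'$. This gives a splitting of complexes,
$$E(V_s)\cong E(W_s)\oplus E(V_s''),\tag{1}$$
although $V_s'$ need not be an $\mathcal A$-submodule.

**Lemma B.2.** *If $H_j(E(V)\otimes M)=0$ for all $j>i$, then $H_j(E(S)\otimes M)=0$ for all $j>i$ and all $S$. In particular, if $f$ is a quasi-isomorphism, so is every $f_S$.*

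**Proof.** Write $Z_j(S)=H_j(E(S)\otimes M)$. The complexes are bounded, so we can use downward induction on $j>i$. If $Z_{j+1}$ vanishes on all modules, then $Z_j$ is left exact. For simple $S$, Lemma B.1 and (1) give injections
$$Z_j(S)\hookrightarrow Z_j(W_s)\hookrightarrow Z_j(V_s)\hookrightarrow Z_j(V)=0.$$
Induction on composition length handles all $S$. For the last assertion, take $M=R$ and $i$ below all degrees. ∎

Now assume that the hypothesis of Lemma B.2 holds for all $M$. Put $N(S)=H^i(E(S)^*)$. Evaluation gives an isomorphism
$$Z_i(S)\cong\operatorname{Hom}_R(N(S),M).\tag{2}$$
Indeed, this formula holds in the top degree of any bounded complex of finitely generated projectives. If the top degree exceeds $i$, it shows that the last differential of $E(S)^*$ is surjective. We split that differential off and continue.

Since $Z_i$ is left exact for all $M$, formula (2) shows that
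$$\text{an injection }S\to S'\text{ induces a surjection }N(S')\to N(S).\tag{3}$$

Put $N=N(V)$. Let $N[t]$ be the image of $N(\bar V)$, that is, the submodule of classes of cocycles that are constant on colors. Extending $t$ leaves $N$ unchanged and can only enlarge $N[t]$.

**Lemma B.3.**

- *(a) $N=\sum_\sigma N[t\sigma]$, where $\sigma$ ranges over the simplices of $K$.*
- *(b) If $\operatorname{Hom}_R(N/N[t],M)=0$, then every homomorphism $\psi:N\to M$ satisfies $\psi(N)=\psi(N[t])$.*

**Proof.** For (a), the map $V\to\bigoplus_\sigma\bar V_\sigma$ is injective, because $\{\sigma\}$ is a $\sigma$-class. Apply (3).

For (b), write $Z=Z_i$. By (2), the hypothesis says that $Z(V)\to Z(\bar V)$ is injective. We claim that $Z(S)=0$ whenever $\varepsilon S=0$. It suffices to treat a simple such $S$, which we embed in some $W_s$.

The map $V_s\to\bar V$ kills $V_s''$, so it induces a module map $W_s\to\bar V$. On $Z$, this map is the composite of injections
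$$Z(W_s)\to Z(V_s)\to Z(V)\to Z(\bar V).$$
However, $S$ maps to zero in $\bar V$. Indeed, a vector $x\in\bar V$ with nonzero $q$-coordinate has $\varepsilon b_qx\ne0$, so $\varepsilon$ kills no nonzero submodule of $\bar V$. Since $Z(S)$ injects into $Z(W_s)$, the claim follows.

Apply the claim to $V/V_\emptyset$ and to $V_\emptyset''$. It shows that the inclusion $E(W_\emptyset)\to E(V)$ given by (1) induces an isomorphism on $Z$. By (2), $\psi$ therefore factors through the restriction $N\to N(W_\emptyset)$.

The composite $N(\bar V)\to N\to N(W_\emptyset)$ is induced by the injective module map $W_\emptyset\to\bar V$. By (3) it is surjective. Every element of $N$ thus has the same restriction as an element of $N[t]$, which proves (b). ∎

### B.3 Proof of Theorem 3.2

We first show that at most $\mu(N)$ further marks give $N[t]=N$. Take a chain as in Definition 3.1, and suppose $N=N[t]+N^j$. This holds for $j=m$.

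The module $N/N[t]$ is then a quotient of $N^j$. By Lemma B.3(a), it is the sum of the images of the $N[t\sigma]$. So after at most $\ell_j$ new marks,
$$\operatorname{Hom}_R(N/N[t],\,N/N^{j-1})=0.$$
Lemma B.3(b), applied to the projection $N\to N/N^{j-1}$, gives $N=N[t]+N^{j-1}$. Descending to $j=0$ proves the assertion.

Now put $C=C_*(\widetilde K;F)$, and let $f:C\to D$ be a chain homotopy equivalence. Suppose $f$ is pooled in all degrees above $i$. This holds for $i=\dim X$.

Apply Section B.2 to the pooled composite $C\to D\to D/D_{\le i}$. Its fiber $E(V)$ is chain homotopy equivalent to $D_{\le i}$. The equivalence is $f$ below degree $i$, and $(x,y)\mapsto f_ix-\partial y$ in degree $i$. So the hypothesis of Lemma B.2 holds for all $M$, and $N\cong N_i$.

Add at most $\mu(N_i)$ marks to obtain $N[t]=N$. Each coordinate of $(x,y)\mapsto f_ix-\partial y$ is a cocycle, so it is cohomologous to one that is constant on colors. Since $E_{i-1}(V)=C_{i-1}$, there is $\eta:C_{i-1}\to D_i$ such that $f_i+\eta\partial$ is pooled. Replace $f$ by $f+\eta\partial+\partial\eta$. This changes only degrees $i$ and $i-1$.

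After degree $0$, the equivalence $f$ is pooled, and it stays pooled when $t$ is extended. By Lemma B.2, the maps $f_V$, $f_{\bar V}$ and $f_{V_L}$ are quasi-isomorphisms. They go from the chain complexes of $\widetilde K$, $\widetilde Q_t$ and $\widetilde L$ to $D$, and they commute with pooling. Hence both pooling maps are quasi-isomorphisms. ∎

## C Proof of Proposition 4.1

### C.1 Polycyclic groups

Group rings of polycyclic groups over $\mathbb Z$ or a field are Noetherian (Hall, 1954). We adapt the comparison of arithmetic degree with an initial module (Sturmfels et al., 1995). The reduction modulo $p$ follows the idea of Hall's generic freeness lemma (1959).

A *scale* on a Noetherian ring is a chain $0=\mathcal T_0\subseteq\dots\subseteq\mathcal T_m$ of Serre classes with two properties:

- $\mathcal T_m$ is the class of all finitely generated modules.
- Each $N\in\mathcal T_j$ has finite length $\ell_j(N)$ in the quotient category $\mathcal T_j/\mathcal T_{j-1}$.

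Let $N^j$ be the largest submodule of $N$ in $\mathcal T_j$, and put $\deg N=\sum_j\ell_j(N^j)$. Then $\mu(N)\le\deg N$. Indeed, suppose a quotient of $N^j$ has positive length and is the sum of a family of submodules. Some member has positive length, and factoring it out lowers the length. After at most $\ell_j(N^j)$ steps we reach a module in $\mathcal T_{j-1}$, which has no nonzero map to $N/N^{j-1}$.

It therefore suffices to prove the following.

**Lemma C.1.** *Let $H$ be a term of the derived series of a polycyclic group $\Gamma$. For each prime field $F$ there is a scale on $FH$, invariant under conjugation by $\Gamma$. These scales can be chosen so that $\sup_F\deg(F\otimes N)<\infty$ for every finitely generated $\mathbb ZH$-module $N$.*

**Proof.** For $H=1$, use vector space dimension. Now suppose the scale $(\mathcal T_j)$ is given on $\Lambda=FH'$, where $H'=[H,H]$. Choose $x_1,\dots,x_n\in H$ that generate $H/H'$ as a monoid. For $a\in\mathbb N^n$ and a $\Lambda$-submodule $U$ of an $FH$-module, put
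$$x^a=x_1^{a_1}\cdots x_n^{a_n},\qquad U_\rho=\sum_{|a|\le\rho}x^aU.$$

For $0\le i\le n$, let $\mathcal T_{j,i}$ consist of the finitely generated $FH$-modules in which every finitely generated $\Lambda$-submodule $U$ satisfies
$$U\in\mathcal T_j,\qquad \ell_j(U_\rho)=O(\rho^i).$$
These classes increase lexicographically in $(j,i)$. The growth condition is automatic for $i=n$. Changing the generators only rescales $\rho$, so the classes are $\Gamma$-invariant.

*Step 1: leading terms.* Let a finitely generated $\Lambda$-submodule $U$ generate an $FH$-module $N$. Order $\mathbb N^n$ by degree and then lexicographically. Put $N_{<a}=\sum_{b<a}x^bU$, and define $N_{\le a}$ likewise. For an $FH$-submodule $N'$, set
$$U(a)=\{u\in U:x^au\in N_{<a}\},\qquad U'(a)=\{u\in U:x^au\in N'+N_{<a}\}.$$
The $a$-th factor of the induced filtration of $N'$ is a conjugate of $U'(a)/U(a)$.

Both families increase with each coordinate of $a$, since the $x_i$ commute modulo $H'$. Apply the Hilbert basis theorem to $\bigoplus_aU(a)z^a\subseteq U[z_1,\dots,z_n]$. It gives an integer $c$ such that $U(a)$ depends only on the coordinatewise minimum $\min(a,c)$. So $\mathbb N^n$ is partitioned into finitely many *cones* $Z$, each a translate of a coordinate orthant, on which $U(a)$ is constant. Write $A_Z=U/U(a)$ for $a\in Z$. The family $U'(a)$ stabilizes in the same way, with some constant $c'$.

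Put $U^\sharp=N'\cap U_{nc'}$. Then
$$N'\cap U_\rho\ \subseteq\ U^\sharp_\rho\ \subseteq\ N'\cap U_{\rho+nc'}.\tag{4}$$
The second inclusion is clear. For the first, let $y\in N'$ satisfy $y\equiv x^au$ modulo $N_{<a}$, with $|a|\le\rho$. Put $b=\min(a,c')$. Since $u\in U'(b)$, some $y'\in U^\sharp$ satisfies $y'\equiv x^bu$ modulo $N_{<b}$. Subtract $x^a(x^b)^{-1}y'$ from $y$ and use induction on $a$.

*Step 2: the classes form a scale.* Suppose all finitely generated $\Lambda$-submodules of $N'$ lie in $\mathcal T_j$. Then
$$\ell_j(N'\cap U_\rho)=\sum_{|a|\le\rho}\ell_j\big(U'(a)/U(a)\big).\tag{5}$$
The summand is constant on each of finitely many cones. So the sum is either zero or asymptotic to $e\rho^i/i!$, for integers $e\ge1$ and $0\le i\le n$.

Filtrations arising from two generating submodules agree up to a bounded shift. Together with (4), this shows that the leading term depends only on the module $N'$. For $N'\in\mathcal T_{j,i}$, let $e_{j,i}(N')$ be $i!$ times the coefficient of $\rho^i$.

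Since $\ell_j$ is additive, $\mathcal T_{j,i}$ is a Serre class and $e_{j,i}$ is additive on it. The nonnegative integer $e_{j,i}$ vanishes exactly on the preceding class. So the new classes form a scale, with lengths $\ell_{j,i}\le e_{j,i}$.

*Step 3: a degree bound.* Let $N'$ be the largest submodule of $N$ in $\mathcal T_{j,i}$. On a cone $Z$ for $N$, the modules $U'(a)/U(a)$ are increasing submodules of $(A_Z)^j$. If one has positive length, this persists on a translate of $Z$, and (5) forces $\dim Z\le i$. Hence
$$e_{j,i}(N')\le\sum_{\dim Z=i}\ell_j\big((A_Z)^j\big).$$
Summing over $j$ and $i$ gives
$$\deg N\le\sum_Z\deg A_Z.\tag{6}$$

*Step 4: uniformity.* For a $\mathbb ZH$-module $N$, carry out Step 1 over $\mathbb Z$. The finitely many $A_Z$ are Noetherian, so for all but finitely many primes $p$ none has $p$-torsion. For such $p$, no $N/N_{\le a}$ has $p$-torsion either. It follows that $x^au\in N_{<a}+pN$ exactly when $u\in U(a)+pU$.

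So $N/pN$ admits the same cones, with modules $A_Z/pA_Z$. By (6) and the induction hypothesis, its degree is bounded independently of $p$. Only finitely many prime fields remain, and each gives a finite degree. ∎

### C.2 Free groups

Let $\Gamma$ be free of rank $n$, put $R=F\Gamma$, and write $N$ for $F\otimes N$. The ring $R$ embeds in a division ring $\mathbb D$, and submodules of free $R$-modules are free (Cohn, 2006). Splitting off free summands gives $N=N^1\oplus R^e$ with $\operatorname{Hom}_R(N^1,R)=0$. We use the chain $0\subseteq N^1\subseteq N$.

For a quotient $C$ of $N$, the dimension of $\operatorname{Hom}_R(C,\mathbb D)$ over $\mathbb D$ is at most the number of generators of $N$. For a quotient $C$ of $N^1$, the space $\operatorname{Hom}_R(C,N)$ embeds in $\operatorname{End}_R(N^1)$. In either case, factoring out a submodule on which some homomorphism is nonzero lowers the dimension. So $\mu(N)$ is at most the number of generators plus $\dim_F\operatorname{End}_R(N^1)$. Finiteness of such dimensions belongs to Cohn's theory. We prove a bound independent of $F$.

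Let $P_1\to P_0\to N\to0$ be the given presentation, and put $N^{\mathrm{tr}}=\operatorname{coker}(P_0^*\to P_1^*)$. Extend this presentation of $N^{\mathrm{tr}}$ to a resolution and tensor with $N$. This gives the formula of Auslander and Bridger (1969):
$$\operatorname{Tor}_1^R(N^{\mathrm{tr}},N)=\operatorname{End}_R(N)\big/\operatorname{im}(N^*\otimes_RN).$$
Every map in the denominator vanishes on $N^1$. So $\operatorname{End}_R(N^1)$ embeds in this Tor group.

Choose a ball in $\Gamma$ containing all group elements that occur in the presentation. Let $U\subseteq N$ be spanned by the translates of the generators by that ball. On the Cayley tree, assign $gU$ to the vertex $g$, and assign to each edge the intersection of its two vertex spaces. The resulting two-term chain complex is a free resolution of $N$:

- Its differential is injective, because a finite nonempty set of edges has a leaf.
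- Its cokernel is generated by the original generators and satisfies their defining relations, so it equals $N$.

Construct the same resolution for $N^{\mathrm{tr}}$, made into a left module by inversion, with vertex space $U^{\mathrm{tr}}$. The Tor groups are computed by the coinvariants of the tensor product. This complex is indexed by orbits of pairs of cells of the tree. Filter it by the length of the smallest segment containing both cells.

For length at least two, each cell is an endpoint of the segment or the edge next to that endpoint. The graded piece is then a sum of tensor products of two injective two-term complexes of vector spaces. It has homology only in degree zero. Hence $\operatorname{Tor}_1$ is a quotient of $H_1$ of the part of length at most one.

In degree one, that part involves $4n$ orbits of pairs, each consisting of an edge and an incident vertex. Therefore
$$\dim_F\operatorname{End}_R(N^1)\le4n\dim U\dim U^{\mathrm{tr}}.$$
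The right side is bounded in terms of the integral presentation alone. ∎

## D Proofs of completeness

Here *bounded* means bounded in terms of $X$ and the chosen quotient of $\pi_1X$. We take $r$ to exceed the number of marks used at any one time by four. The modules $N_i$ of Theorem 3.2 arise by tensoring fixed integral modules with $F$, so Proposition 4.1 applies to them.

We use one observation twice. If a map is an isomorphism on both rational and mod $p$ homology, the integral homology of its cone is torsion and uniquely $p$-divisible. So the map is an isomorphism on $\mathbb Z_{(p)}$-homology.

**Lemma D.1.** *Suppose $\Gamma$ has a normal subgroup $\Gamma_0$ that is residually a finite $p$-group, with $\Gamma/\Gamma_0$ polycyclic. Then a surjection $\varphi:\pi_1X\to\Gamma$ is resolved by a bounded marking.*

**Proof.** Write $\kappa=\ker(\pi_1K\to\pi_1Q_t)$. We need $\varphi(\kappa)=1$.

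First let $\Gamma$ be polycyclic, and use induction on its derived length. Let $P$ be the last nontrivial derived subgroup, which is finitely generated abelian. Resolve the quotient $\Gamma/P$. Apply Theorem 3.2 to the $\Gamma/P$-cover, over $\mathbb Q$ and over $\mathbb F_q$ for each prime $q$ dividing the order of the torsion subgroup of $P$. The kernel of $H_1(\widetilde K;\mathbb Z)\to H_1(\widetilde Q_t;\mathbb Z)$ then consists of torsion elements of order prime to these $q$. It maps trivially to $P$, so $\varphi(\kappa)=1$.

In general, resolve $\Gamma/\Gamma_0$ and apply Theorem 3.2 to that cover over $\mathbb F_p$. The homomorphism $\pi_1\widetilde K\to\pi_1\widetilde Q_t$ is then bijective on $H_1(-;\mathbb F_p)$ and surjective on $H_2(-;\mathbb F_p)$. By Stallings (1965), such a homomorphism induces isomorphisms on all quotients by the terms of the mod $p$ lower central series. So $\kappa$ dies in every finite $p$-quotient of $\pi_1\widetilde K$, and hence in $\Gamma_0$. ∎

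**Proof of Theorem 4.2.** The argument works for polycyclic or free $\Gamma$. By Lemma D.1 and Theorem 3.2, choose a bounded marking $t_0$ that resolves the cover and makes both pooling maps of covers rational homology isomorphisms. Fix its match in $L$.

The two mapping cones are bounded complexes of finitely generated free $\mathbb Z\Gamma$-modules, and they are contractible over $\mathbb Q\Gamma$. The contractions involve finitely many denominators. So both maps are $\mathbb Z[1/n]$-homology isomorphisms for some $n\ge2$.

For each prime $p\mid n$ separately, apply Theorem 3.2 over $\mathbb F_p$ to extend $t_0$ to a marking $t_p$, and extend the fixed match in $L$. The integer $n$ depends on $K$ and $L$, but Proposition 4.1 bounds the length of every $t_p$. The maps
$$\widetilde K\to\widetilde Q_{t_p}\leftarrow\widetilde L$$
are equivariant $\mathbb Z_{(p)}$-homology isomorphisms. They commute with the projections to $\widetilde Q_{t_0}$.

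For every abelian group $P$ there is a natural exact sequence
$$0\to P\to P[1/n]\oplus\bigoplus_{p\mid n}P_{(p)}\to\bigoplus_{p\mid n}P\otimes\mathbb Q\to0.\tag{7}$$
For $P=\mathbb Z$ this is the Chinese remainder theorem. The general case follows by tensoring, since the last term is flat. By (7), our compatible local isomorphisms give an isomorphism $H_*(\widetilde K;\mathbb Z)\cong H_*(\widetilde L;\mathbb Z)$ of $\mathbb Z\Gamma$-modules. ∎

**Proof of Theorem 4.3(a) and (b).** Apply the preceding construction with $\Gamma=\pi_1X$. Then $H_1(\widetilde L;\mathbb Z)=0$, so $\pi_1\widetilde L$ is a perfect subgroup of $\pi_1L$. Thus $\widetilde K$ and $\widetilde L$ are both simply connected.

Regard all complexes as simplicial sets. For subrings $\Lambda\subseteq\mathbb Q$, Bousfield and Kan (1972, Chapters I and V) construct maps $W\to\Lambda_\infty W$ to Kan complexes, natural in $W$ and $\Lambda$. The functor $\Lambda_\infty$ sends $\Lambda$-homology isomorphisms to weak equivalences. On simply connected spaces, it tensors homotopy groups with $\Lambda$.

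Let $\mathcal E$ be the homotopy pullback of
$$\mathbb Z[1/n]_\infty\widetilde Q_{t_0}\longrightarrow\prod_{p\mid n}\mathbb Q_\infty\widetilde Q_{t_0}\longleftarrow\prod_{p\mid n}(\mathbb Z_{(p)})_\infty\widetilde Q_{t_p}.$$
By naturality, $\Gamma$ acts on $\mathcal E$, and there are equivariant maps $\widetilde K\to\mathcal E\leftarrow\widetilde L$.

The diagram receives a termwise weak equivalence from the same diagram with $\widetilde K$ in every position. The homotopy Mayer–Vietoris sequence and (7) then show that $\widetilde K\to\mathcal E$ is a weak equivalence. The same holds for $\widetilde L$. Taking homotopy orbits gives $K\simeq\mathcal E_{h\Gamma}\simeq L$. ∎

**Proof of Theorem 4.3(c).** By Lemma D.1, a bounded marking makes $\pi_1K\to\pi_1Q_t$ an isomorphism. Since $X$ is aspherical, there is a cellular map $Q_t\to X$ such that $K\to Q_t\to X$ is a homotopy equivalence.

On universal covers, this composite induces a pooled chain equivalence over every prime field. Lemma B.2 with $S=V_L$ shows that $\widetilde L$ is acyclic over every prime field, and hence over $\mathbb Z$. Its fundamental group is therefore perfect, and so trivial. Thus $\widetilde L$ is contractible and $L\simeq X$. ∎

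## E Proof of Theorem 5.1

Write $H'=gHg^{-1}<H$, and let $m=[H:H']>1$. Fix an odd prime $p\nmid m$.

### E.1 Absorption

Let $B_H$ be a finite simplicial classifying complex for $H$, with universal cover $EH$. Conjugation by $g$ induces a self-map of $B_H$. Its mapping torus $T$ is a finite classifying complex for the ascending HNN extension $\Gamma$ of $H$. The subgroups $H$ and $H'$ are conjugate in $\Gamma$. Attach finitely many 1- and 2-cells to $T$ to obtain a complex $Y$ for which $T\subseteq Y$ induces the natural homomorphism $\Gamma\to G=\pi_1Y$.

For pointed complexes with a group action, write $\sim$ for a zigzag of equivariant pointed maps that are ordinary homotopy equivalences.

Let $\Theta$ be the unreduced suspension of the finite $H$-set $H/H'$, based at one cone point. Identifying the two cone points gives a map $\Theta\to(H/H')_+\wedge S^1$. On homology, it is the inclusion of the sum-zero lattice in $\mathbb Z^m$.

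We also use the transfer (Kahn and Priddy, 1972). Embed the compact space $EH\times_H(H/H')$ in some $\mathbb R^n$, with $n\ge2$. Each point of $EH$ then determines $m$ distinct points of $\mathbb R^n$, indexed equivariantly by $H/H'$. Collapsing the complement of uniformly small balls around them gives an $H$-map
$$EH_+\wedge S^n\to(H/H')_+\wedge S^n .$$
It sends the generator to $(1,\dots,1)$.

This vector and the sum-zero lattice together span a sublattice of index $m$. So the wedge of the two maps, suspended to the same degree, becomes a homotopy equivalence after smashing with a mod $p$ Moore space. Fix a mod $p$ Moore space $M$ with reduced homology in degree $\nu-1$, where $\nu>n+\dim Y+5$. We obtain
$$\Sigma M\vee(\Theta\wedge M)\sim(H/H')_+\wedge\Sigma M .$$
Define pointed $\Gamma$-complexes
$$\mathsf D=(\Gamma/H)_+\wedge\Sigma M,\qquad \mathsf N=\Gamma_+\wedge_H(\Theta\wedge M).$$
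Inducing to $\Gamma$ and using $\Gamma/H'\cong\Gamma/H$ gives
$$\mathsf D\vee\mathsf N\sim\mathsf D.\tag{8}$$

For a pointed $\Gamma$-complex $P$, put
$$\langle P\rangle=Y\cup_T(\widetilde T\times_\Gamma P),$$
where $T$ is included through the base point of $P$. This construction sends $\sim$ to homotopy equivalence, and it sends wedges to unions along $Y$. Moreover,
$$\langle\Gamma_+\wedge_HP_0\rangle\simeq Y\cup_{B_H}(EH\times_HP_0)\quad\text{relative to }Y.\tag{9}$$
If $P_0$ is finite and simply connected, this is a finite homotopy type with fundamental group $G$. The homology of its universal cover relative to $\widetilde Y$ is $\mathbb ZG\otimes_{\mathbb ZH}\widetilde H_*(P_0)$.

Our two complexes are finite models of
$$X=\langle\mathsf N\vee\Sigma\mathsf N\vee\Sigma^2\mathsf D\rangle,\qquad X'=\langle\mathsf N\vee\Sigma^2\mathsf D\rangle .$$
Both $\mathsf N$ and $\mathsf D$ have nonzero reduced homology exactly in degree $\nu>\dim Y$. So the universal covers satisfy $H_{\nu+1}(\widetilde X)\ne0$ and $H_{\nu+1}(\widetilde X')=0$. In particular, $X\not\simeq X'$.

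**Lemma E.1.** *For a connected finite 2-complex $Z$ with trivial action, put*
$$\mathcal X(Z)=\langle(\mathsf N\wedge Z_+)\vee\Sigma^2\mathsf D\rangle,\qquad\beta_i=\dim H_i(Z;\mathbb F_p).$$
*Then $\mathcal X(Z)\simeq X$ if $\beta_1=1$, and $\mathcal X(Z)\simeq X'$ if $\beta_1=0$.*

**Proof.** The space $\Sigma^2(Z_+)$ is a wedge of one $S^2$ and copies of $S^3$, $S^4$ and $S^3\cup_qe^4$. Since $p$ is odd, the identity of a highly connected mod $p$ Moore space has order $p$ (Neisendorfer, 2010). So $q$ times the identity is null-homotopic if $p\mid q$, and is an equivalence otherwise. It follows that
$$M\wedge Z_+\simeq M\vee\bigvee^{\beta_1}\Sigma M\vee\bigvee^{\beta_2}\Sigma^2M .$$
Smashing with $\Theta$ and inducing gives the corresponding splitting of $\mathsf N\wedge Z_+$. By (8), the summand $\Sigma^2\mathsf D$ absorbs all $\beta_2$ copies of $\Sigma^2\mathsf N$. ∎

### E.2 Rigid linear systems

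The next construction is a version of the multipedes of Gurevich and Shelah (1996). Its use in the game follows the expansion argument of Ben-Sasson and Wigderson (2001) and the equation gadgets of Atserias et al. (2009).

**Lemma E.2.** *For every $w\ge3$ there is a system $\Phi x=c$ over $\mathbb F_p$, each equation having the form $x_a+x_b-x_{b'}=c_j$ with distinct variables, such that:*

1. *$\Phi x=0$ has only the zero solution, and $\Phi x=c$ has no solution.*
2. *If a row vector $\lambda$ has $|\operatorname{supp}\lambda|\le2w$, then $|\operatorname{supp}\lambda\Phi|\ge|\operatorname{supp}\lambda|$.*

**Proof.** Take variables $1,\dots,h$, with $h$ large. We add one equation for each $a=1,\dots,h$, maintaining three conditions:

- No nonzero homogeneous solution is supported in $\{1,\dots,a\}$.
- Each variable occurs at most seven times.
- The incidence graph has no cycle of length at most $4w$.

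Before step $a$ there are $a-1$ equations. So there is a unique homogeneous solution $x$ supported in $\{1,\dots,a\}$ with $x_a=1$. At least half the variables occur at most five times, and balls of radius $4w$ have bounded size. We can therefore choose $p+1$ of these variables at distance greater than $4w$ from each other and from $a$. Two of them, $b$ and $b'$, satisfy $x_b=x_{b'}$.

Add the equation $x_a+x_b-x_{b'}=0$. It excludes $x$ and creates no short cycle. Each variable plays the role of $a$ only once, so the degree bound persists.

Finally, add one equation with right side $1$ on three mutually distant variables. This gives assertion 1.

Any $e\le2w$ equations, with $e\ge1$, span a forest in the incidence graph. So they involve at least $2e+1$ variables in $3e$ occurrences. At least $e+2$ of these variables occur exactly once, which gives assertion 2. ∎

For a right side $c'\in\{0,c\}$, let $Z_{c'}$ be the presentation complex with generators $z$ and $y_{a,\alpha}$, where $a$ is a variable and $\alpha\in\mathbb F_p$. Its relators are
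$$y_{a,\alpha}\,z\,y_{a,\alpha+1}^{-1}\qquad\text{and}\qquad y_{a,\alpha}\,y_{b,\beta}\,y_{b',\beta'}^{-1}.$$
The first is included for all $a$ and $\alpha$. The second is included for each equation $j$, with variables $a,b,b'$, and each solution of $\alpha+\beta-\beta'=c'_j$.

A homomorphism from this group to $\mathbb F_p$ has the form $z\mapsto\zeta$ and $y_{a,\alpha}\mapsto\xi_a+\alpha\zeta$. The only constraint is $\Phi\xi+\zeta c'=0$. So $\beta_1(Z_0)=1$ and $\beta_1(Z_c)=0$. By Lemma E.1,
$$\mathcal X(Z_0)\simeq X,\qquad\mathcal X(Z_c)\simeq X'.$$

### E.3 Indistinguishable models

Fix finite simplicial models $Y'$ of $\langle\Sigma^2\mathsf D\rangle$ and $W$ of $EH\times_H(\Theta\wedge M)$, both relative to the subcomplex $B_H$. By (9), $\mathcal X(Z)$ is homotopy equivalent to the double mapping cylinder of
$$Y'\longleftarrow B_H\times Z\longrightarrow W\times Z .$$
Triangulate our presentation complexes by subdividing their triangular cells barycentrically twice. Replace the three spaces above by face posets and products of face posets. Take their disjoint union, and place each element of the middle poset below its two images and everything above them.

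Let $U(Z)$ be the order complex of this poset. It is homotopy equivalent to the double mapping cylinder, by the theorem that the nerve of a Grothendieck construction is the homotopy colimit (Thomason, 1979). Its dimension is bounded in terms of $Y'$ and $W$ alone.

It remains to show that $U(Z_0)\equiv_kU(Z_c)$ when $w=3(k+2)$.

Let $Z_*$ be the presentation complex that has the relators of the second kind for all triples $(\alpha,\beta,\beta')$. A vector $\xi\in\mathbb F_p^h$ acts on $Z_*$ by fixing $z$ and sending $y_{a,\alpha}$ to $y_{a,\alpha+\xi_a}$. It therefore acts simplicially on $U(Z_*)$.

The $Z_*$-coordinates of a simplex of $U(Z_*)$ form a chain. If this chain is nonempty, its largest member lies over the interior of one cell of $Z_*$. That cell is indexed by at most three variables. So each orbit $O$ of simplices has a set $I(O)$ of at most three variables with two properties:

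- The action of $\xi$ on $O$ depends only on $\xi|_{I(O)}$.
- If $\xi$ satisfies the equations of $\Phi x=c$ whose variables lie in $I(O)$, then it maps $O\cap U(Z_0)$ bijectively onto $O\cap U(Z_c)$.

For a set $I$ of at most $w$ variables, put
$$\mathcal L_I=\{\lambda:|\operatorname{supp}\lambda|\le w,\ \operatorname{supp}\lambda\Phi\subseteq I\}.$$
By Lemma E.2(2), this is a vector space on which $\lambda\mapsto\lambda\Phi$ is injective. Call $\xi\in\mathbb F_p^I$ *good* if $\lambda\Phi\xi=\lambda c$ for all $\lambda\in\mathcal L_I$. The empty assignment is good, and restrictions of good assignments are good. A good assignment satisfies every equation whose variables lie in $I$.

If $I\subseteq I'$ and $|I'|\le w$, then every good $\xi$ on $I$ extends to a good assignment on $I'$. To see this, regard $\xi$ as a linear functional on $\mathbb F_p^I$. On
$$\mathcal L_{I'}\Phi\cap\mathbb F_p^I=\mathcal L_I\Phi,$$
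it agrees with the functional $\lambda\Phi\mapsto\lambda c$ on $\mathcal L_{I'}\Phi$. So the two functionals have a common extension to $\mathbb F_p^{I'}$.

Duplicator now plays the bijective game with $k+2$ pebbles. She maintains a good assignment on the union of the sets $I(O)$ of the pebbled orbits, which sends each pebbled simplex to its partner. When a pair is lifted, she restricts the assignment. For each orbit $O$, she extends it to include $I(O)$ and uses the resulting bijection on $O\cap U(Z_0)$. These bijections together form her move.

Whichever simplex Spoiler chooses, the invariant is restored. All pebbled pairs are then related by one automorphism of $U(Z_*)$, so equality, rank and boundary are preserved. The two complexes are therefore $\mathsf C_{k+2}$-equivalent, and Lemma 2.1 gives $U(Z_0)\equiv_kU(Z_c)$.

If broadcast anchors are used, the anchor is fixed by the action, and each new edge moves with its other endpoint. The same strategy applies. This proves Theorem 5.1. ∎
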